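\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Entrywise Unfolding Networks with Row-Norm Thresholding Can Need Superpolynomially Many Antennas for Massive Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolding networks with an entrywise proximal operator, such as LPOM-GS, process each receive antenna separately. The antennas meet only when a row norm of the output is compared with a threshold. We bound what this architecture can achieve in device activity detection, for any depth, weights, and entrywise penalty. The bounds cover every detector that, for each device, applies one arbitrary function to each antenna and thresholds the sum. We assume i.i.d. Rayleigh fading and require a per-device error probability of at most $1\%$ for every set of at most $s$ active devices with unknown powers in $[1/R,1]$, where $R\ge4$. For signature length $L$, $N=3L^2$ devices, and $s=\lceil L^{1+\kappa}\rceil$, with $R$ and $\kappa\in(0,1)$ fixed, such a detector needs $L^{\Omega(\log L)}$ antennas, for all signatures and at every signal-to-noise ratio (SNR). Covariance fitting with suitable signatures needs only polynomially many when the SNR is at least one. For fixed signatures and vanishing SNR, the required number of antennas is of exact order $\mathrm{SNR}^{-2d^\star}$, provided that a polynomial separation degree $d^\star$ is finite, whereas covariance fitting needs $O(\mathrm{SNR}^{-2})$. For two mutually unbiased bases and $s\le L/2$, we prove that $d^\star=\Theta(\min\{s,1+\sqrt{Rs/L}\})$. If the outer products of the signatures are linearly independent, then $d^\star=1$.
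\end{abstract}

\section{Introduction}
In massive machine-type communications, a base station (BS) serves a very large population of Internet of Things (IoT) devices, few of which transmit at any given time. Under grant-free random access, the BS must identify these few from a superposition of short, non-orthogonal signatures. A large array helps, because all antennas observe the same set of active devices. How much it helps depends on the point in the receiver at which the antennas are combined.

Two ways of combining them have been studied. The first forms the sample covariance and then solves a sparse recovery problem. The authors in \cite{fengler} showed that this identifies nearly $L^2$ active devices from signatures of length $L$, with polynomially many antennas. The second estimates the signal from each antenna and then thresholds the energy of each row. The authors in \cite{reeves} analyzed this two-stage scheme for particular first-stage estimators and random signals. The authors in \cite{ramesh} proved that summing matched-filter energies is order-optimal in a regime with more active devices than measurements, for equal powers and an independent random measurement matrix per sample. Correlation thresholding is, however, sensitive to unequal powers \cite{fletcher}. One may hope that a strong nonlinear first stage removes this weakness.

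Unfolding networks \cite{gregor} are natural candidates for such a stage. The authors in \cite{zou} proposed three of them for joint activity detection and channel estimation, namely LPOM-GS, LPOMCP-GS, and ALPOM-GS. All three apply the proximal operator of the minimax concave penalty entrywise, and the activity is read from the row norms of the output. For LPOMCP-GS, they proved linear convergence without false positives under a coherence condition. The networks in \cite{shi,zou2} use row-wise operators instead. The authors in \cite{zou2} obtained a better contraction factor than \cite{zou}, but a comparison of two upper bounds does not show that entrywise processing loses anything. Known lower bounds for sparse recovery networks concern specific activations or depths, such as soft thresholding without false positives \cite{alista} or one hidden ReLU layer \cite{bamberger}. To our knowledge, no earlier bound separates the two ways of combining antennas when the first stage is arbitrary.

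In this paper, we prove such bounds for i.i.d. Rayleigh fading, in the worst case over the active set and over unknown powers with near-far ratio at most $R$, where $R\ge4$. We call a detector separable if it thresholds the sum over the antennas of one function per device. Our first bound is non-asymptotic and applies whenever the outer products of the signatures are linearly dependent. Our second bound shows that, with at least $3L^2$ devices of which up to $\lceil L^{1+\kappa}\rceil$ are active, a separable detector needs $L^{(\kappa^2\sqrt R/4-o(1))\log L}$ antennas for fixed $R$ and $\kappa\in(0,1)$. No choice of signatures and no signal-to-noise ratio (SNR) avoids this. Our third bound gives the exact low-SNR exponent for fixed signatures. A matching construction evaluates this exponent, up to an absolute factor, for a class of two-basis signatures with at most $L/2$ active devices.

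Several tools are borrowed. Moment-matching priors obtained from polynomial approximation are used in \cite{lepski,wuyang}, and the duality between additive estimators and mixtures is developed in \cite{polyanskiy}. That the first unmatched moment sets a low-SNR exponent is known from group action channels \cite{abbe}. These arguments compare expectations, whereas the score of a separable detector may have no expectation at all. Our main technical step replaces an arbitrary score by a bounded functional that has the correct sign and is nearly polynomial in each device power.

\section{System Model and Problem Formulation}
\subsection{System Model}
A BS with $M$ antennas serves $N$ devices. Device $n$ has a known unit-norm signature $\bm s_n\in\mathbb C^L$, and $\bm S=[\bm s_1,\ldots,\bm s_N]$. The BS receives
\begin{equation}
\bm Y=\bm S\bm X+\bm Z,\qquad \bm X=\operatorname{Diag}(\sqrt{p_1},\ldots,\sqrt{p_N})\bm H .
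\end{equation}
The entries of $\bm H\in\mathbb C^{N\times M}$ and $\bm Z\in\mathbb C^{L\times M}$ are independent, with laws $\CN(0,1)$ and $\CN(0,\sigma^2)$, where $\sigma^2>0$. The vector of received powers is unknown and lies in
\begin{equation}
\mathcal P=\big\{\bm p\in(\{0\}\cup[1/R,1])^N:\|\bm p\|_0\le s\big\},
\end{equation}
where $1\le s\le N$ and $R\ge4$ throughout. The activity of device $n$ is $a_n=\mathbf 1\{p_n>0\}$. The SNR is $\rho=1/\sigma^2$, which is the per-antenna SNR of a full-power device after correlation with its signature.

We write $\bm Q_n=\bm s_n\bm s_n^\Hm$ and $\bm Q(\bm p)=\sum_np_n\bm Q_n$. The columns $\bm y_1,\ldots,\bm y_M$ of $\bm Y$ are then i.i.d. with law $\CN(\bm 0,\sigma^2\bm I+\bm Q(\bm p))$. Logarithms are natural.

\subsection{Problem Formulation}
A detector may depend on $\bm S,s,R,\sigma^2$, and $M$. It is \emph{reliable} if
\begin{equation}
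\Prob_{\bm p}(\hat a_n\ne a_n)\le0.01\quad\text{for all }\bm p\in\mathcal P\text{ and all }n .
\end{equation}
Like the guarantees in \cite{zou}, this requirement is uniform over the support. A detector is \emph{separable} if
\begin{equation}\label{sep}
\hat a_n=\mathbf 1\Big\{\sum_{m=1}^MF_n(\bm y_m)>\tau_n\Big\}
\end{equation}
for some measurable $F_n:\mathbb C^L\to\mathbb R$ and some $\tau_n\in\mathbb R$. No boundedness, continuity, or moment condition is placed on $F_n$. We denote by $M_{\rm sep}$ the smallest $M$ for which a reliable separable detector exists, with $M_{\rm sep}=\infty$ if there is none.

The three networks of \cite{zou} have the form
\begin{equation}\label{lpom}
\tilde{\bm X}^{k+1}=P_k\big(\bm W^k\tilde{\bm X}^k+\bm B^k\tilde{\bm Y}\big),\qquad\tilde{\bm X}^0=\bm 0,
\end{equation}
where a tilde denotes the stacking of real and imaginary parts and $P_k$ applies one scalar function to every entry. By induction on $k$, column $m$ of the output equals $\bm f(\bm y_m)$ for a single map $\bm f:\mathbb C^L\to\mathbb R^{2N}$. Thresholding the row energy of device $n$ is therefore (\ref{sep}) with $F_n=f_n^2+f_{N+n}^2$, and $\tau_n=0$ returns the row support. A lower bound on $M_{\rm sep}$ thus holds for all depths, weights, entrywise penalties, and training methods. It also covers thresholds proportional to the total received energy. It does not cover row-wise operators, or rules that rank the row norms of different devices.

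The signatures enter our bounds through
\begin{equation}\label{phi}
\varphi=\max_n\ \max_{\substack{\bm\alpha\in\mathbb R^N\setminus\{\bm 0\}\\ \sum_j\alpha_j\bm Q_j=\bm 0}}\frac{|\alpha_n|}{\sum_{j\ne n}|\alpha_j|},
\end{equation}
with $\varphi=0$ if the $\bm Q_j$ are linearly independent. By linear programming duality, $\varphi$ is the generalized coherence of \cite{zou,alista} computed for the matrices $\bm Q_j$ in place of the vectors $\bm s_j$. We have
\begin{equation}\label{philow}
\varphi\ge1/(2L)
\end{equation}
in each of the following two cases.
\begin{itemize}
\item \emph{Two disjoint sets of signatures are orthonormal bases.} The $\bm Q_j$ of each basis sum to $\bm I$, which gives a relation with $2L$ coefficients $\pm1$.
\item \emph{$N\ge2L^2$.} Keep $2L^2$ signatures. Hermitian matrices have real dimension $L^2$, so the orthogonal projector $\bm\Pi$ onto the space of relations has rank at least $L^2$. Hence some $\Pi_{nn}\ge1/2$. The $n$-th column of $\bm\Pi$ is a relation with $\sum_{j\ne n}\Pi_{jn}^2=\Pi_{nn}-\Pi_{nn}^2\le\Pi_{nn}^2$. The Cauchy--Schwarz inequality gives $\varphi\ge1/(\sqrt2L)$.
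\end{itemize}

\section{Proposed Lower Bounds}
This section gives three lower bounds and a matching construction. The proofs are in the Appendix. The central quantity is
\begin{equation}
D=\tfrac14\sqrt R\,\log\big(1+\sqrt{s\varphi}\big).
\end{equation}

\subsection{Lower Bound I: Finite Networks}
When $\varphi>0$, some weak device produces the same covariance as a small signed change in the powers of other devices. This change need not be sparse, so it need not confuse a detector that sees the covariance. However, each small change can be imitated, up to $\lfloor D\rfloor$ moments, by switching the corresponding device on with small probability at an admissible power. The next theorem shows that this suffices to defeat a separable detector. We allow colored noise for later use.

\textbf{Theorem 1}
There are absolute constants $c\in(0,1]$ and $C\ge1$ with the following property. Let $\varphi>0$, let the columns of $\bm Z$ be i.i.d. $\CN(\bm 0,\bm\Sigma_0)$ with $\bm\Sigma_0\succ\bm 0$, and let $\beta\ge\max_n\bm s_n^\Hm\bm\Sigma_0^{-1}\bm s_n$. Then every reliable separable detector satisfies
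\begin{equation}\label{main}
M\ge c\min\Big\{25^s,\ L^{-4}\big(C\beta\log^2(2ML)\big)^{-2D}\Big\}.
\end{equation}

For white noise we may take $\beta=\rho$. Restricting the powers to a subinterval gives a bound at higher SNR.

\textbf{Corollary 1}
Let $\varphi>0$, and let the noise be white with $\rho\ge1$. If a separable detector with $M<c\,25^s$ antennas is reliable, then the SNR of the weakest device satisfies
\begin{equation}
\frac{\rho}{R}\ge\frac{c'\min\{1,s\varphi\}}{\log^4(2ML)},
\end{equation}
where $c'>0$ is an absolute constant.

Corollary 1 shows that, until $M$ is exponential in $s$, extra antennas lower the detectable power only polylogarithmically.

\subsection{Lower Bound II: Overloaded Networks}
When $s$ is much larger than $L$, half of the active devices can play the role of noise. The obstruction then persists at every SNR, even for a power spread of $R=4$.

\textbf{Theorem 2}
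Fix $R\ge4$ and $\kappa\in(0,1)$. Let $N\ge3L^2$ and $s=\lceil L^{1+\kappa}\rceil$. Then, as $L\to\infty$,
\begin{equation}\label{over}
\log M_{\rm sep}\ge\Big(\frac{\kappa^2\sqrt R}{4}-o(1)\Big)\log^2L,
\end{equation}
uniformly over all signature matrices and all $\sigma^2>0$.

Theorem 2 contrasts with the optimality of summed energies in \cite{ramesh}. Here all antennas share one signature matrix, and one detector must handle every support and every admissible power vector.

\subsection{Lower Bound III: Exact Low-SNR Exponent}
Let $\mathcal V_d$ be the real linear span of the polynomials
\begin{equation}
\bm p\mapsto\big(\bm b^\Hm\bm Q(\bm p)\bm b\big)^i,\qquad\bm b\in\mathbb C^L,\ 0\le i\le d .
\end{equation}
A polynomial $G$ \emph{separates} device $n$ if, on $\mathcal P$, it is positive when $p_n>0$ and negative when $p_n=0$. The \emph{separation degree} $d^\star$ is the smallest $d$ such that every device is separated by some element of $\mathcal V_d$. We set $d^\star=\infty$ if no such $d$ exists.

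\textbf{Theorem 3}
Fix $\bm S$, $s$, and $R$, and let $\rho\to0$.
\begin{enumerate}
\item[(a)] If $d^\star<\infty$, then $M_{\rm sep}=\Theta(\rho^{-2d^\star})$, with constants depending on $\bm S,s,R$. If $d^\star=\infty$, then $M_{\rm sep}$ eventually exceeds every power of $1/\rho$.
\item[(b)] If $\varphi=0$, then $d^\star=1$. If $\varphi>0$, then
\begin{equation}\label{dlow}
d^\star>\min\{s/2,\,D\},
\end{equation}
and $d^\star\ge s$ once $R$ is large enough in terms of $s$ and $\varphi$.
\end{enumerate}

Theorem 3 gives a dichotomy for $s\ge2$. Separable detectors attain the order $\rho^{-2}$ at every near-far ratio if and only if the matrices $\bm s_n\bm s_n^\Hm$ are linearly independent.

\subsection{A Matching Construction}
Two orthonormal bases are mutually unbiased if all inner products between them have modulus $L^{-1/2}$. An example is given by the cyclic shifts of two Zadoff--Chu sequences of odd prime length with different roots. The next theorem covers all such pairs.

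\textbf{Theorem 4}
Let $\bm S=[\bm U_1,\bm U_2]$, where $\bm U_1$ and $\bm U_2$ are unitary and some column of $\bm U_2^\Hm\bm U_1$ has no zero entry. For $s\le L/2$,
\begin{equation}
\min\Big\{\frac s2,\frac17\sqrt{\frac{Rs}L}\Big\}<d^\star\le1+\min\Big\{s,2\sqrt{\frac{Rs}L}\Big\}.
\end{equation}
Moreover, $d^\star\in\{s,s+1\}$ for all sufficiently large $R$.

Theorem 4 shows that, for these signatures, (\ref{dlow}) together with $d^\star\ge1$ is tight up to an absolute factor for all $R\ge4$ and $s\le L/2$. The upper bound uses polynomial scores $F_n$. We do not claim that a network of the form (\ref{lpom}) attains it.

\section{Comparison Results}
We now show that the costs above come from separability, by analyzing detectors that combine the antennas first. In the spirit of \cite{fengler}, \emph{covariance fitting} returns the support of a minimizer of $\|\bm Y\bm Y^\Hm/M-\sigma^2\bm I-\bm Q(\bm p)\|_F$ over $\mathcal P$. We compare numbers of antennas only, and not running times.

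\textbf{Proposition 1}
\begin{enumerate}
\item[(a)] If $\bm S,s,R$ are fixed and $d^\star<\infty$, covariance fitting is reliable with $M=O(\rho^{-2})$ as $\rho\to0$.
\item[(b)] Fix $\kappa\in(0,1)$. Let $N=3L^2$, $s=\lceil L^{1+\kappa}\rceil$, and $\rho\ge1$. For large $L$, there are signatures for which covariance fitting is reliable with $M=O(R^2s^3)$.
\item[(c)] For two mutually unbiased bases, $s<L$, and $\rho=1$, there is a reliable detector with $M=O(R^2\log L)$.
\end{enumerate}

Firstly, parts (a) and (b) show that combining first reduces the low-SNR exponent from $2d^\star$ to at most $2$, and the superpolynomial bound (\ref{over}) to a polynomial one.

Secondly, consider the proportions simulated in \cite{zou}, namely $N=2L$ and $s=\lfloor N/10\rfloor$, with two mutually unbiased bases, $L\ge5$, and $\rho=1$. Corollary 1 gives
\[
\log(2LM_{\rm sep})=\Omega\big(\min\{L,R^{1/4}\}\big),
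\]
while $O(R^2\log L)$ antennas suffice by part (c).

Finally, complex Gaussian signatures with $N\le L^2$ have $\varphi=0$ almost surely, because rank-one projectors span the Hermitian matrices. Our bounds therefore show no gap for the Gaussian experiments in \cite{zou}. The constants in Theorem 1 have not been optimized, so it describes scaling rather than a small array.

\section{Conclusions}
We bounded the array gain of entrywise unfolding networks followed by row-norm thresholding, under i.i.d. Rayleigh fading and worst-case unknown powers. In the overloaded regime of Theorem 2 they need superpolynomially many antennas, whatever their depth, weights, and penalty. At low SNR, the exponent of the best separable detector is twice a polynomial separation degree, which we evaluated up to a constant factor for the signatures of Theorem 4. These limits can be avoided only by changing how the antennas are combined. Whether (\ref{over}) is tight, and whether similar bounds hold for randomly drawn powers, remain open.

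\section*{Appendix}
Throughout, $\delta=1/R\le1/4$, and $T_d$ is the Chebyshev polynomial of degree $d$.

\subsection{Three Lemmas}
\textbf{Lemma 1}
Let $\varphi>0$ and let $d\ge0$ be an integer. There are a device $n$, a set $J\not\ni n$, weights $w_j\ge0$, and random vectors $\bm p^0,\bm p^1$ taking finitely many values in $(\{0\}\cup[\delta,1])^N$, such that the following hold.
\begin{enumerate}
\item[(i)] We have $p^0_n=0$ and $p^1_n=\delta$, and both vectors vanish outside $J\cup\{n\}$. In each vector, the coordinates $j\in J$ are independent and are nonzero with probability $w_j/(1+w_j)$.
\item[(ii)] The sum $\eta=\sum_{j\in J}w_j$ is at most $d^2\delta e^{4d\sqrt\delta}/\varphi$. If $d\le D$, then $\eta\le s/16$.
\item[(iii)] Let $\Phi$ be a real function on positive semidefinite matrices. Suppose that, for all $\bm A\succeq\bm 0$ and all $j$, the function $t\mapsto\Phi(\bm A+t\bm Q_j)$ is uniformly within $\mathcal E$ of a polynomial of degree at most $d$ on $[0,1]$. Then
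\[
|\E\Phi(\bm Q(\bm p^1))-\E\Phi(\bm Q(\bm p^0))|\le2L^2\mathcal E .
\]
\end{enumerate}

\emph{Proof:}
Let $n$ attain the maximum in (\ref{phi}). Write $\bm Q_n=\sum_{j\in J}\alpha_j\bm Q_j$ with $n\notin J$, all $\alpha_j\ne0$, and minimal $\ell_1$-norm $\sum_j|\alpha_j|=1/\varphi$. A basic solution of this linear program has $|J|\le L^2$. Every $|\alpha_j|\le1$, since otherwise $j$ would give a larger ratio in (\ref{phi}). Put $x_j=\delta|\alpha_j|\le\delta$.

Let $h$ be a polynomial of degree at most $d$ with $|h|\le1$ on $[2\delta,1]$. Among such polynomials, the rescaled $T_d$ is largest outside the interval \cite{rivlin}. Since
\[
\frac{1+2\delta}{1-2\delta}\le1+8\delta\le\cosh(4\sqrt\delta),
\]
we get $|h|\le e^{4d\sqrt\delta}$ on $[0,1]$. Markov's inequality, $\max|h'|\le2d^2\max|h|$ on $[0,1]$, gives
\[
|h(x_j)-h(0)|\le2d^2e^{4d\sqrt\delta}x_j .
\]
By the Hahn--Banach and Carath\'eodory theorems, there is a finitely supported signed measure $\mu_j$ on $[2\delta,1]$, with total variation at most this bound, such that $h(x_j)-h(0)=\int h\,d\mu_j$ for all $h$ of degree at most $d$. Taking $h=1$ shows that its positive and negative parts $\mu_j^\pm$ have a common mass $w_j\le d^2e^{4d\sqrt\delta}x_j$.

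Let $\mathsf d_x$ be the unit mass at $x$. Define $U_j$ and $V_j$, all independent, by
\[
U_j+x_j\sim\frac{\mathsf d_{x_j}+\mu_j^-}{1+w_j},\qquad V_j\sim\frac{\mathsf d_0+\mu_j^+}{1+w_j}.
\]
Both $U_j$ and $V_j$ lie in $\{0\}\cup[\delta,1]$. The variables $U_j+x_j$ and $V_j$ lie in $[0,1]$ and have the same first $d$ moments. Set $(p_j^1,p_j^0)=(U_j,V_j)$ if $\alpha_j>0$, and $(p_j^1,p_j^0)=(V_j,U_j)$ if $\alpha_j<0$. This gives (i) and the first bound in (ii). If $d\le D$, then $z=d\sqrt\delta$ satisfies $4ze^{2z}\le e^{4z}-1\le\sqrt{s\varphi}$, which gives the second bound.

For (iii), start from $\bm Q(\bm p^1)$ and replace $V_j$ by $U_j+x_j$ for each $j$ with $\alpha_j<0$, one at a time. The relation for $\bm Q_n$ shows that the result equals
\[
\sum_{\alpha_j>0}(U_j+x_j)\bm Q_j+\sum_{\alpha_j<0}U_j\bm Q_j .
\]
Now replace $U_j+x_j$ by $V_j$ for each $j$ with $\alpha_j>0$, which yields $\bm Q(\bm p^0)$. Conditioning on the other variables shows that each of the $|J|$ replacements changes the expectation of $\Phi$ by at most $2\mathcal E$. \done

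\smallskip
Given $F:\mathbb C^L\to\mathbb R$, a law $P$, and a scale $u>0$, define
\begin{gather*}
\chi_u=\max\{-1,\min\{1,uF\}\},\\
g_P(u)=M\,\E_P\chi_u,\qquad v_P(u)=\E_P\chi_u^2 .
\end{gather*}

\textbf{Lemma 2}
Suppose a reliable separable detector with $M$ antennas exists. Fix a device $n$ and a finite set $\mathcal P'\subset\mathcal P$. There is a measurable $F$, nonzero almost everywhere, with the following property. Let $P$ be the law of $\bm y_1$ under some $\bm p\in\mathcal P'$, and let $1/4\le Mv_P(u)\le1/2$. Then $g_P(u)>0.01$ if $p_n>0$, and $g_P(u)<-0.01$ if $p_n=0$.

\emph{Proof:}
Let $F=F_n-\tau_n/M-\varepsilon_0$ with $\varepsilon_0>0$. For all but countably many $\varepsilon_0$, the set $\{F=0\}$ is Lebesgue-null. As $\mathcal P'$ is finite, a small enough such $\varepsilon_0$ gives $\Prob_{\bm p}(\sum_mF(\bm y_m)\le0)\le0.011$ for all $\bm p\in\mathcal P'$ with $p_n>0$. For $p_n=0$ we have $\Prob_{\bm p}(\sum_mF(\bm y_m)\ge0)\le0.01$. The second case follows from the first by changing the sign of $F$, so let $p_n>0$.

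Suppose $g=g_P(u)\le0.01$. Put $W=\sum_m\chi_u(\bm y_m)-g$. It has mean zero and variance $\varsigma^2=Mv_P(u)-g^2/M\le1/2$. We claim that $E_1=\{W\le-g\}$ has probability at least $0.023$.

If $g\le-1/8$, Cantelli's inequality gives $\Prob(E_1)\ge1/33$. Otherwise $|g|\le1/8$. Then $\varsigma^2\ge15/64$, and each centered summand is bounded by $9/8$. Hence
\[
\E W^4\le3\varsigma^4+(9/8)^2\varsigma^2\le8.4\,\varsigma^4 .
\]
By H\"older's inequality, the negative part of $W$ satisfies
\[
\E W_-=\tfrac12\E|W|\ge\frac{\varsigma^3}{2\sqrt{\E W^4}}\ge0.1725\,\varsigma .
\]
On the other hand, $\E W_-\le0.01+\varsigma\,\Prob(W\le-0.01)^{1/2}$, and $0.01/\varsigma\le0.0207$. Thus $\Prob(E_1)\ge0.1518^2>0.023$, which proves the claim.

The event $E_2=\{\max_muF(\bm y_m)\le1\}$ has probability at least $1-Mv_P(u)\ge1/2$. Both events are decreasing in the independent variables $F(\bm y_m)$, so they are positively correlated by Harris' inequality \cite{harris}. On $E_1\cap E_2$ we have $u\sum_mF(\bm y_m)\le\sum_m\chi_u(\bm y_m)\le0$. This event has probability at least $0.0115>0.011$, a contradiction. \done

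\smallskip
The admissible scale in Lemma 2 depends on $P$. The next lemma selects it in a way that varies smoothly with $P$.

\textbf{Lemma 3}
In the setting of Lemma 2, let $\bm\Sigma_0$ and $\beta$ be as in Theorem 1. Put
\begin{gather*}
q=\lceil36\log(800M)\rceil,\qquad K=3qM,\\
H=2\log\big(10^4L^2M(K+1)\big),\qquad r=1/(8\beta qH),
\end{gather*}
and assume $r\ge2$. There is a real function $\Phi$ on positive semidefinite matrices such that the following hold.
\begin{enumerate}
\item[(i)] $|\Phi|\le\sqrt{M/3}$.
\item[(ii)] For $\bm p\in\mathcal P'$, we have $\Phi(\bm Q(\bm p))\ge0.005$ if $p_n>0$, and $\Phi(\bm Q(\bm p))\le-0.005$ if $p_n=0$.
\item[(iii)] For every $d\ge0$, the hypothesis of Lemma 1(iii) holds with $\mathcal E=12\sqrt M\,r^{-(d+1)}+2\cdot10^{-4}L^{-2}$.
\end{enumerate}

\emph{Proof:}
Let $P$ be a law with a density. Draw $\bm y_0,\ldots,\bm y_K$ from $P$ and $\omega_1,\ldots,\omega_K$ uniformly from $[0,1]$, all independently. Each variable $\sqrt{\omega_i}/|F(\bm y_i)|$, $1\le i\le K$, has distribution function $v_P$ and density
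\[
v_P'(u)=\E_P\big[2uF^2\mathbf 1\{u|F|<1\}\big].
\]
Let $\xi$ be the $q$-th smallest of these variables. Then $v_P(\xi)$ has the beta density $B(v)=B_0v^{q-1}(1-v)^{K-q}$, with normalizing constant $B_0$ and mean $q/(K+1)$. Define
\begin{equation}\label{Psi}
\Psi(P)=M\,\E\chi_\xi(\bm y_0)=\int_0^\infty\! g_P(u)B(v_P(u))v_P'(u)\,du
\end{equation}
and $\Phi(\bm A)=\Psi(\CN(\bm 0,\bm\Sigma_0+\bm A))$.

Since $|g_P|\le M\sqrt{v_P}$, we have $|\Psi|\le M\sqrt{q/(K+1)}$, which gives (i).

For (ii), Chernoff's bounds for binomial variables with means $3q/4$ and $3q/2$ give
\[
\Prob\big(Mv_P(\xi)\notin[\tfrac14,\tfrac12]\big)\le e^{-q/36}+e^{-q/12}\le\frac1{400M}.
\]
If $p_n>0$, Lemma 2 and $|g_P|\le M$ now give $\Psi\ge0.01(1-1/400)-1/400>0.005$. The case $p_n=0$ is symmetric.

For (iii), fix $\bm A\succeq\bm 0$ and $j$. Put $\bm\Sigma=\bm\Sigma_0+\bm A$, $\beta_0=\bm s_j^\Hm\bm\Sigma^{-1}\bm s_j\le\beta$, and $P_t=\CN(\bm 0,\bm\Sigma+t\bm Q_j)$. Let $x(\bm y)=|\bm s_j^\Hm\bm\Sigma^{-1}\bm y|^2/\beta_0$. By the Sherman--Morrison formula, $dP_t/dP_0$ is proportional to $e^{\zeta x}$, where $\zeta=\beta_0t/(1+\beta_0t)$.

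For $t\in[0,1]$, the variable $x$ is exponential under $P_t$ with mean $1+\beta_0t\le2$. Let $\bar P_t$ be $P_t$ conditioned on $x\le H$. The two laws differ by at most $e^{-H/2}$ in total variation. As $\Psi$ is the mean of a function of $K+1$ samples that is bounded by $M$,
\begin{equation}\label{trunc}
|\Psi(P_t)-\Psi(\bar P_t)|\le2M(K+1)e^{-H/2}=\frac{2\cdot10^{-4}}{L^2}.
\end{equation}

The ratio $\Lambda_t=d\bar P_t/d\bar P_0=e^{\zeta x}/\E_{\bar P_0}e^{\zeta x}$ extends holomorphically to complex $t$ with $|t|\le r$. Indeed, for such $t$ and $x\le H$ we have $|\zeta x|\le1/(7q)$, so $|e^{\zeta x}-1|\le1/(6q)$ and
\[
|\Lambda_t-1|\le\varepsilon:=1/(2q).
\]
Define $g_t,v_t,v_t'$ for complex $t$ by integrating against $\Lambda_t\,d\bar P_0$. The integrands of $v$ and $v'$ are nonnegative. Therefore, for every $u$,
\begin{gather*}
|v_t-v_0|\le\varepsilon v_0,\qquad|1-v_t|\le1-(1-\varepsilon)v_0,\\
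|v_t'|\le(1+\varepsilon)v_0',\qquad|g_t|\le(1+\varepsilon)M\sqrt{v_0}.
\end{gather*}
These bounds dominate the integrand in (\ref{Psi}). Hence $\Psi(\bar P_t)$ extends holomorphically to the disc, with modulus at most
\begin{align*}
&M(1+\varepsilon)^{q+1}B_0\int_0^1v^{q-1/2}\big(1-(1-\varepsilon)v\big)^{K-q}dv\\
&\quad\le M\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{q+1}\int_0^1\sqrt v\,B(v)\,dv\le9\sqrt{M/3}.
\end{align*}
Here we substituted $(1-\varepsilon)v$ for $v$ and used $(1+\varepsilon)/(1-\varepsilon)\le3^{2\varepsilon}$ for $\varepsilon\le1/2$. The last bound is less than $6\sqrt M$. By Cauchy's estimates and $r\ge2$, the Taylor polynomial of degree $d$ approximates $\Psi(\bar P_t)$ on $[0,1]$ within $12\sqrt M\,r^{-(d+1)}$. Adding (\ref{trunc}) proves (iii). \done

\subsection{Proof of Theorem 1}
Let $\lambda=\log(2ML)$. Both $q$ and $H$ are $O(\lambda)$, so we can choose an absolute $C\ge1$ with $16qH\le C\lambda^2$. If $C\beta\lambda^2\ge1$, then (\ref{main}) is trivial. Otherwise $r\ge2/(C\beta\lambda^2)>2$.

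Apply Lemma 1 with $d=\lfloor D\rfloor$. Let $\mathcal P'$ consist of those values of $\bm p^0$ and $\bm p^1$ that lie in $\mathcal P$. Either vector leaves $\mathcal P$ only if at least $s$ of its coordinates in $J$ are nonzero. This has probability at most $\eta^s/s!\le(e/16)^s\le5^{-s}$. Lemma 3(i)--(ii) then gives
\[
\E\Phi(\bm Q(\bm p^1))-\E\Phi(\bm Q(\bm p^0))\ge0.01-2\cdot5^{-s}\sqrt M .
\]
By Lemma 1(iii) and Lemma 3(iii), the left side is at most $24L^2\sqrt M\,r^{-(d+1)}+0.0004$. Since $d+1>D$,
\[
0.009\le\sqrt M\,\big(2\cdot5^{-s}+24L^2(C\beta\lambda^2)^{D}\big),
\]
which implies (\ref{main}). \done

\subsection{Proof of Corollary 1}
Let $\lambda=\log(2ML)$, $\bar p=\sigma^2/(eC\lambda^2)\le1$, and $R'=R\bar p$. Then $\rho/R=1/(eC\lambda^2R')$, so it suffices to prove $R'\min\{1,s\varphi\}=O(\lambda^2)$. This is clear if $R'<4$.

Otherwise, restrict the nonzero powers to $[1/R,\bar p]$ and divide $\bm Y$ by $\sqrt{\bar p}$. The detector remains separable and is reliable for the ratio $R'$, with $\beta=1/(eC\lambda^2)$. Since $M<c\,25^s$, Theorem 1 gives $e^{2D'}\le ML^4/c$, where
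\[
D'=\tfrac14\sqrt{R'}\log(1+\sqrt{s\varphi})\ge\tfrac{\log2}4\sqrt{R'\min\{1,s\varphi\}} .
\]
Thus $D'=O(\lambda)$, as required. \done

\subsection{Proof of Theorem 2}
Let $L$ be so large that $4L\le s\le L^2$. We use the standard maximum-volume argument from subset selection; see, e.g., \cite{avron}. Among all sets $\mathcal T$ of $\lfloor s/2\rfloor$ devices, choose one that maximizes the determinant of $\bm\Sigma_0=\sigma^2\bm I+\sum_{i\in\mathcal T}\bm Q_i$.

Fix $j\notin\mathcal T$. For $i\in\mathcal T\cup\{j\}$, put $\ell_i=\bm s_i^\Hm(\bm\Sigma_0+\bm Q_j)^{-1}\bm s_i$. Removing $\bm Q_i$ from $\bm\Sigma_0+\bm Q_j$ multiplies the determinant by $1-\ell_i$, so maximality gives $\ell_j\le\ell_i$ for all such $i$. Since $\sum_i\ell_i\le L$, we get $\ell_j\le L/(|\mathcal T|+1)$ and
\[
\bm s_j^\Hm\bm\Sigma_0^{-1}\bm s_j=\frac{\ell_j}{1-\ell_j}\le\frac L{|\mathcal T|+1-L}\le\frac{4L}s .
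\]

Keep the devices in $\mathcal T$ active at power one. A reliable separable detector is then reliable for the remaining devices, with noise covariance $\bm\Sigma_0$ and sparsity $s'=\lceil s/2\rceil$. At least $2L^2$ devices remain, so (\ref{philow}) holds for them. Theorem 1 applies with $\beta=4L/s$ and an exponent
\[
D'\ge\tfrac18\sqrt R\log\big(s/(4L)\big).
\]
If $\log M>\log^3L$, then (\ref{over}) holds. Otherwise, for large $L$, we have $M<c\,25^{s'}$ and $C\beta\log^2(2ML)=L^{-\kappa+o(1)}$. Hence
\[
\log M\ge2D'(\kappa-o(1))\log L-O(\log L),
\]
which is (\ref{over}). None of the error terms depends on $\bm S$ or $\sigma^2$. \done

\subsection{Proof of Theorem 3}
Divide $\bm Y$ by $\sigma$, so that $\bm y_m\sim\CN(\bm 0,\bm I+\rho\bm Q(\bm p))$.

\emph{Upper bound in (a).}
For a unit vector $\bm b$, the variable $|\bm b^\Hm\bm y|^2$ is exponential with mean $1+\rho\bm b^\Hm\bm Q(\bm p)\bm b$. The Laguerre polynomial $\mathcal L_i(x)=\sum_{l=0}^i\binom il(-x)^l/l!$ therefore satisfies
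\[
\E\,\mathcal L_i(|\bm b^\Hm\bm y|^2)=\big(-\rho\,\bm b^\Hm\bm Q(\bm p)\bm b\big)^i .
\]
So every $G\in\mathcal V_{d^\star}$ has an unbiased estimator $F(\bm y)$ whose variance is $O(\rho^{-2d^\star})$, uniformly on $\mathcal P$. If $G$ separates device $n$, then $|G|$ is bounded away from zero on the compact set $\mathcal P$. By Chebyshev's inequality, (\ref{sep}) with $F_n=F$ and $\tau_n=0$ is reliable for some $M=O(\rho^{-2d^\star})$.

\emph{Lower bound in (a).}
We show that $M=\Omega(\rho^{-2d-2})$ for each integer $0\le d<d^\star$. We may assume $M\le\rho^{-2d-2}$.

Some device $n$ is separated by no element of $\mathcal V_d$. Map $\mathcal P$ into Euclidean space by a basis of $\mathcal V_d$. The images of $\{p_n=0\}$ and $\{p_n>0\}$ are compact and cannot be strictly separated by a hyperplane, so their convex hulls meet. Hence there are finitely supported priors $\pi_0$ and $\pi_1$ on these two sets that give the same mean to every element of $\mathcal V_d$. They do not depend on $\rho$.

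Let $P_{\bm 0}=\CN(\bm 0,\bm I)$, and let $\Lambda_{\bm p}$ be the density of $P_{\bm p}=\CN(\bm 0,\bm I+\rho\bm Q(\bm p))$ with respect to $P_{\bm 0}$. For $\rho s<1$, Gaussian integration gives
\begin{align*}
\E_{P_{\bm 0}}\Lambda_{\bm p}\Lambda_{\bm p'}&=\det\big(\bm I-\rho^2\bm Q(\bm p)\bm Q(\bm p')\big)^{-1}\\
&=\sum_{i\ge0}\frac{\rho^{2i}}{i!}\,\E\big(\bm b^\Hm\bm Q(\bm p)\bm b\big)^i,
\end{align*}
where $\bm b\sim\CN(\bm 0,\bm Q(\bm p'))$. As a function of $\bm p$, the $i$-th term lies in $\mathcal V_i$. Put $\Gamma=\int\Lambda_{\bm p}\,d(\pi_1-\pi_0)$. The terms with $i\le d$ cancel, so $\E_{P_{\bm 0}}\Gamma^2=O(\rho^{2d+2})$.

Apply Lemma 2 with $\mathcal P'$ equal to the union of the two supports. Since $v_{P_{\bm 0}}$ increases continuously from $0$ to $1$, we can choose $u$ with $Mv_{P_{\bm 0}}(u)=3/8$. Let $\nu=4d+4$. The bound $|\log\Lambda_{\bm p}|\le\rho s(1+\|\bm y\|_2^2)$ gives $\|\Lambda_{\bm p}-1\|_{L^\nu(P_{\bm 0})}=O(\rho)$. By H\"older's inequality and $\chi_u^2\le1$,
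\[
|Mv_{P_{\bm p}}(u)-3/8|=O(\rho M^{1/\nu})=O(\rho^{1/2}).
\]
For small $\rho$, this one scale is thus admissible for all $\bm p\in\mathcal P'$. Lemma 2 and the Cauchy--Schwarz inequality yield
\[
0.02\le M\,\E_{P_{\bm 0}}[\chi_u\Gamma]\le\sqrt{3M/8}\cdot O(\rho^{d+1}).
\]
This proves (a).

\emph{Part (b).}
If $\varphi=0$, there is a Hermitian $\bm A$ with $\operatorname{tr}(\bm A\bm Q(\bm p))=p_n$ for all $\bm p$. Its spectral decomposition shows that $p_n-\delta/2\in\mathcal V_1$, so $d^\star=1$.

Let $\varphi>0$ and $d\le s-1$, and take $n,J,\bm p^0,\bm p^1$ from Lemma 1. Put
\[
\theta=\sum_{l\ge s-d}\frac{(2\eta)^l}{l!}.
\]
We claim that $\theta<1$ implies $d^\star>d$. Suppose that $G\in\mathcal V_d$ separates device $n$. It is a polynomial of degree at most $d$ in $\bm Q(\bm p)$, so Lemma 1(iii) with $\mathcal E=0$ gives $\E G(\bm p^1)=\E G(\bm p^0)$.

We control the inadmissible values by extrapolation from small supports, in the manner of \cite{razborov}. Let $\bm p$ be $\bm p^0$ or $\bm p^1$, and let $\mathcal A$ be its support within $J$. For $\mathcal B\subseteq J$, let $\bm p_{\mathcal B}$ be $\bm p$ with the coordinates in $J\setminus\mathcal B$ set to zero. Each monomial of $G$ contains at most $d$ variables, so M\"obius inversion gives
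\[
G(\bm p)=\sum_{\mathcal C\subseteq\mathcal A,\,|\mathcal C|\le d}\ \sum_{\mathcal B\subseteq\mathcal C}(-1)^{|\mathcal C\setminus\mathcal B|}G(\bm p_{\mathcal B}).
\]
It follows that
\[
|G(\bm p)|\le\sum_{\mathcal B\subseteq\mathcal A,\,|\mathcal B|\le d}2^{|\mathcal A\setminus\mathcal B|}|G(\bm p_{\mathcal B})| .
\]
For fixed sets $\mathcal B\subseteq\mathcal A_0\subseteq J$, independence gives
\[
\E\big[|G(\bm p_{\mathcal B})|;\mathcal A=\mathcal A_0\big]=\E\big[|G(\bm p)|;\mathcal A=\mathcal B\big]\!\!\prod_{j\in\mathcal A_0\setminus\mathcal B}\!\!w_j .
\]
The products over sets of size $l$ sum to at most $\eta^l/l!$. Therefore
\[
\E\big[|G(\bm p)|;|\mathcal A|\ge s\big]\le\theta\,\E\big[|G(\bm p)|;|\mathcal A|<s\big].
\]
On $\{|\mathcal A|<s\}$, which has positive probability, $G(\bm p^1)>0$ and $G(\bm p^0)<0$. So $\theta<1$ gives $\E G(\bm p^1)>0>\E G(\bm p^0)$. This contradiction proves the claim.

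Take $d=\lfloor\min\{s/2,D\}\rfloor$ and $l_0=s-d\ge\max\{1,s/2\}$. Then $2\eta\le s/8\le l_0/4$. The first term of $\theta$ is at most $(e/4)^{l_0}$, and successive terms have ratio at most $1/4$. Hence $\theta\le e/3<1$, which proves (\ref{dlow}). Finally, for $d=s-1$, Lemma 1(ii) shows that $\theta=e^{2\eta}-1\to0$ as $R\to\infty$. So $d^\star\ge s$ for large $R$. \done

\subsection{Proof of Theorem 4}
For $x\in[0,1/2]$ we have $\log(1+x)\ge0.81x$. With (\ref{philow}), this gives $D\ge\frac17\sqrt{Rs/L}$, and the lower bounds follow from Theorem 3(b).

For the upper bound, we first identify $\mathcal V_d$. Let $\bm w(\bm b)=(|\bm s_j^\Hm\bm b|^2)_{j\le2L}$, so that $\bm b^\Hm\bm Q(\bm p)\bm b=\bm w(\bm b)^{\rm T}\bm p$. By Parseval's identity, $\bm w(\bm b)$ lies in the hyperplane $\mathcal H\subset\mathbb R^{2L}$ of vectors whose two halves have equal sums. We claim that these vectors fill an open subset of $\mathcal H$.

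Let $\bm U=\bm U_2^\Hm\bm U_1$, and assume that its first column has no zero entry. Write $\bm b=\bm U_1\bm z$, with $z_1=r_1$ and $z_j=r_je^{\mathrm i\vartheta_j}$ for $j\ge2$. The two halves of $\bm w$ are $(r_j^2)_j$ and $(|(\bm U\bm z)_k|^2)_k$. When all $r_j>0$, the Jacobian has rank $2L-1$ provided that the derivatives of the second half with respect to $\vartheta_2,\ldots,\vartheta_L$ are linearly independent.

Take $r_1=1$ and $r_j=\epsilon$ for $j\ge2$. As $\epsilon\to0$, the $j$-th derivative divided by $2\epsilon$ tends to $\operatorname{Re}(\mathrm ie^{\mathrm i\vartheta_j}\bm t_j)$, where $\bm t_j=(\overline{U_{k1}}U_{kj})_k$. The vectors $\bm t_2,\ldots,\bm t_L$ are independent over $\mathbb C$, as they are columns of $\bm U$ multiplied by an invertible diagonal matrix. Expand a nonzero maximal minor multilinearly in the real and imaginary parts of the columns. Some term is nonzero, so some choice of $\operatorname{Re}\bm t_j$ or $\operatorname{Im}\bm t_j$ for each $j$ gives independent vectors. Choose $\vartheta_j\in\{0,\pi/2\}$ accordingly and take $\epsilon$ small. The inverse function theorem proves the claim.

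A polynomial that vanishes on an open subset of $\mathcal H$ vanishes on $\mathcal H$. So any linear functional that annihilates the powers $(\bm w(\bm b)^{\rm T}\bm p)^i$ annihilates $(\bm w^{\rm T}\bm p)^i$ for all $\bm w\in\mathcal H$. By polarization, $\mathcal V_d$ contains every polynomial of degree at most $d$ in the linear forms $\bm w^{\rm T}\bm p$ with $\bm w\in\mathcal H$. Fix a device $n$, and let $\mathcal O$ index the basis that does not contain it. The forms $p_n+p_k$ with $k\in\mathcal O$ are of this kind. We use them to build two separating polynomials.

First, let $\mathcal O'\subseteq\mathcal O$ have $s+1$ elements. The product $\prod_{k\in\mathcal O'}(p_n+p_k)$ is zero if $p_n=0$ and at least $\delta^{s+1}$ if $p_n>0$. Hence $d^\star\le s+1$.

Second, let $h(t)=T_d\big((2+\delta-2t)/(2-\delta)\big)$. Then $|h|\le1$ on $[\delta,2]$, and $h(0)\ge T_d(1+\delta)\ge1+d^2\delta$. The sum $\sum_{k\in\mathcal O}h(p_n+p_k)$ is at most $L$ if $p_n>0$. If $p_n=0$, it is at least
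\[
(L-s)(1+d^2\delta)-s\ge L+\tfrac12Ld^2\delta-2s,
\]
which exceeds $L$ for $d=\lfloor2\sqrt{Rs/L}\rfloor+1$. Subtracting the sum from a suitable constant gives a separating polynomial. \done

\subsection{Proof of Proposition 1}
Let $\Delta$ be the minimum of $\|\bm Q(\bm p)-\bm Q(\bm p')\|_F$ over $\bm p,\bm p'\in\mathcal P$ with different supports, and let $\bm\Sigma=\sigma^2\bm I+\bm Q(\bm p)$. Covariance fitting finds the support whenever $\|\bm Y\bm Y^\Hm/M-\bm\Sigma\|_F<\Delta/2$. The mean square of this norm is $(\operatorname{tr}\bm\Sigma)^2/M$. Covariance fitting is therefore reliable if
\begin{equation}\label{fit}
M\ge400\,(s+L\sigma^2)^2/\Delta^2 .
\end{equation}

(a) If $d^\star<\infty$, then $\bm Q(\bm p)$ determines the support. So $\Delta>0$ by compactness, and (\ref{fit}) applies.

(b) Take $16$ disjoint blocks of $L_0=\lfloor L/16\rfloor$ positions. Give each signature the value $1/4$ at one uniformly random position in each block, independently, and zero elsewhere. Pair the blocks. In each of the eight corresponding off-diagonal submatrices, $16\bm Q_j$ has a single entry equal to one, located uniformly among $L_0^2$ cells. These entries define the adjacency matrix $\bm E$ of a random bipartite graph in which every device has eight neighbors.

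A set of $m$ devices has fewer than $6m$ neighbors only if at least $2m$ of its $8m$ choices repeat an earlier cell. Each choice does so with conditional probability at most $m/L_0^2$. The probability that some set of size $m\le2s$ fails is thus at most
\[
\sum_{m=1}^{2s}\binom Nm2^{8m}\Big(\frac m{L_0^2}\Big)^{2m}\le\sum_{m\ge1}\Big(\frac{512eNs}{L_0^4}\Big)^m=o(1).
\]
Fix signatures for which no set fails. By \cite{berinde}, if a bipartite graph has left degree $k$ and every set of $m\le2s$ left vertices has at least $(1-\epsilon)km$ neighbors, then $\|\bm E\bm x\|_1\ge(1-2\epsilon)k\|\bm x\|_1$ for all $2s$-sparse $\bm x$. For $\bm x=\bm p-\bm p'$, this gives $\|\bm E\bm x\|_1\ge4/R$. As $\bm E\bm x$ has at most $16s$ nonzero entries, $\Delta\ge1/(16R\sqrt s)$. Since $L\sigma^2\le s$, (\ref{fit}) holds for some $M=O(R^2s^3)$.

(c) The energy $t_j=\|\bm s_j^\Hm\bm Y\|_2^2/M$ is an average of $M$ independent exponential variables with mean $1+p_j+L^{-1}\sum_kp_k\le3$, where $k$ runs over the other basis. By Bernstein's inequality, some $M=O(R^2\log L)$ puts all $2L$ energies within $1/(5R)$ of their means with probability at least $0.99$. Each basis contains an inactive device. On this event, $t_n-\min_jt_j$, with the minimum taken over the basis of device $n$, is within $2/(5R)$ of $p_n$. Comparing it with $1/(2R)$ gives a reliable detector. \done

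\end{document}
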